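# Matrix Sketching with Guarantees by Changing Two Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative matrix sketch with $\ell$ rows makes room for new data by changing some of its singular values. Desai, Ghashami and Phillips found that changing only the $q$ smallest works well in practice, but their covariance error bound then weakens from $1/\ell$ to $1/q$. We ask how many singular values a sketch has to change.

For deterministic rules, we show that $1/q$ is optimal. In particular, the guarantee published for SpaceSaving Directions is false. For randomized rules, two values are enough. We give a simple rule that changes only the two smallest and has error $O((\log \ell)/\ell)$ on every stream, along with tail and projection bounds. The guarantee holds on adaptively chosen streams, where it is optimal among rules that change a constant number of values.

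The rule adds mass to the sketch on purpose, and this is necessary. Every two-value rule that does not add mass can be forced to error $\Omega(1/\sqrt{\ell\log\ell})$, although one such rule has error $O((\log\ell)/\ell)$ for frequent items.

## 1 Introduction

A common way to summarize a stream of rows is to store a small matrix and reduce its rank whenever it fills up. The heuristic iSVD deletes the smallest singular value, and can miss a dominant direction entirely. Frequent Directions (FD) [9, 7] shrinks all $\ell$ singular values. It has the best possible worst-case covariance error, but it also shrinks the directions we most want to measure.

Desai, Ghashami and Phillips [6] studied the rules in between. Their $\alpha$-FD shrinks only the smallest $\alpha\ell$ values. In their experiments the error mostly improves as $\alpha$ decreases, while the guarantee gets worse by a factor $1/\alpha$. For instance, they use $\alpha=0.2$, $\ell=20$ and target rank $k=10$, a setting their projection bound does not cover.

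This leaves a basic question. *How many singular values must a sketch change in order to have a guarantee like that of FD?*

### 1.1 Notation and Model

The input is an $n\times d$ matrix $A$, whose rows we write as column vectors. Its best rank-$k$ approximation is $A_k$. We describe a sketch $B$ by $M=B^TB$, so the eigenvalues of $M$ are the squared singular values of $B$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite (PSD).

We use the generic algorithm of [6]. Start with $M=0$, and process each row $a$ as follows.

1. Set $C=M+aa^T$. If $C$ has rank less than $\ell$, set $M=C$ and go to the next row.
2. Otherwise write $C=\sum_{j=1}^{\ell}\lambda_jv_jv_j^T$, with orthonormal $v_j$ and $\lambda_1\ge\dots\ge\lambda_\ell>0$.
3. *Call* a rule ReduceRank, which maps $\lambda$ to a nonnegative vector $\lambda'$ with at least one zero. Set $M=\sum_j\lambda'_jv_jv_j^T$.

As in [6], the rule sees only $\lambda$. A randomized rule may also use fresh random bits. A rule has **width** $q$ if it always returns $\lambda'_j=\lambda_j$ for $j\le\ell-q$.

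**Error measures.** Let $\pi_{B_k}$ project onto the top $k$ right singular vectors of $B$. The two measures from [6] are
$$
\textsf{cov-err}=\frac{\|A^TA-B^TB\|_2}{\|A\|_F^2},\qquad
\textsf{proj-err}=\frac{\|A-\pi_{B_k}(A)\|_F^2}{\|A-A_k\|_F^2}.
$$
On $A=I_\ell$, every sketch of rank less than $\ell$ has cov-err at least $1/\ell$.

**Streams.** In an *adaptive* stream, each row is chosen after seeing all earlier sketches. Its length has an arbitrary fixed bound. Deterministic guarantees such as that of FD automatically cover these streams, so we ask the same of randomized rules. A fixed matrix is a special case.

### 1.2 Counters, Directions, and Intuition

In a *coordinate stream*, each row is a multiple of a standard basis vector, and we take the $v_j$ to be standard basis vectors too. The sketch is then a table of counters for weighted frequent items. The standard analyses of counters use the fact that an insertion never lowers any counter, and hence never lowers any increasing function of it.

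For matrices, $C\succeq M$ need not imply $f(C)\succeq f(M)$ for an increasing $f$. The functions on $[0,\infty)$ for which it always does are concave. A fair random rounding of singular values lowers a concave function in expectation, so such a function cannot record its progress.

Our rule therefore raises the two smallest values before it rounds them. Each call then increases a bounded concave potential, in exactly the directions where it adds noise. This limits the total noise in every direction. Section 4.3 shows that without this step the algorithm itself fails.

### 1.3 Contributions

- We introduce Padded Directions, a rule of width two. It matches the covariance and projection bounds of FD up to logarithmic factors, for ranks $k$ up to a constant fraction of $\ell$ (Theorem 1).
- We prove that $\alpha$-FD has the optimal worst-case cov-err among deterministic rules of its width (Theorem 2). We also give an explicit counterexample to the bound stated in [6] for SpaceSaving Directions.
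- We show that the logarithm in our covariance bound is necessary at any constant width (Theorem 3).
- We show that a rule of width two must sometimes increase the Frobenius norm, or else lose a factor of nearly $\sqrt\ell$ (Theorem 4). Coordinate streams have no such obstruction (Lemma 6). Thus a frequent items algorithm can become polynomially worse when applied to singular values.

Theorems 3 and 4 use adaptive streams. We do not determine the optimal randomized rates for fixed matrices. We have not optimized constants or run experiments.

## 2 Known Iterative Sketches

| Rule | Width | Worst-case cov-err |
|---|---|---|
| FD [9, 7] | $\ell$ | $1/\ell$ |
| $\alpha$-FD [6] | $q=\alpha\ell$ | $1/q$ |
| iSVD | $1$ | no guarantee |
| SpaceSaving Directions [6] | $2$ | stated as $2/(\ell-1)$, but exceeds $1/2$ |
| **Padded Directions** | $2$ | $\Theta((\log\ell)/\ell)$ |

*Table 1: Width and error of iterative sketches. The last row holds with constant probability.*

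Throughout, $\delta=\lambda_\ell$ and $\mu=\lambda_{\ell-1}$ are the two smallest values at a call, and $\Pi=v_{\ell-1}v_{\ell-1}^T+v_\ell v_\ell^T$.

**Shrinking rules.** FD lifts the Misra–Gries counters [12] to matrices. The rule $\alpha$-FD subtracts $\delta$ from the last $q$ values. It satisfies $\|A^TA-B^TB\|_2\le\|A-A_k\|_F^2/(q-k)$ for $k<q$ [6]. This is the best earlier bound we know for width $q$. Robust FD [10] gains a factor of two over FD by adding a multiple of the identity to the output, but it still shrinks every value.

**SpaceSaving Directions.** This rule, SSD, is modeled on SpaceSaving [11]. It sets $\lambda'_{\ell-1}=0$ and $\lambda'_\ell=\mu+\delta$.

**Fair merging.** A natural randomized rule gives the sum $\mu+\delta$ to one of the last two directions, chosen with probability proportional to its value. We call it FairMerge. It is the step of Ting's Unbiased SpaceSaving [13], and is also VarOpt sampling [4] on two items. Unbiased rounding of singular values appears in [3, 1], where the goal is to minimize variance.

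**Tools.** Our potential is a resolvent, as in spectral sparsification [2] and online row sampling [5]. We use Tropp's matrix supermartingale method [14], and remove the dependence on $d$ with a device of Hsu, Kakade and Zhang [8].

## 3 A New Sketching Algorithm of Width Two

We first isolate three properties that imply an error bound. Fix $\Delta>0$ and a $1$-Lipschitz function $f:[0,\infty)\to[0,12\Delta]$ with $f(0)=0$. To each call $C\mapsto M'$ assign a PSD matrix $W$, determined before the call's random choice. Expectations below are conditional on the past.

- **Property 1.** Each insertion satisfies $f(M+aa^T)\succeq f(M)$.
- **Property 2.** Each call satisfies $\mathbb E[f(M')-f(C)]\succeq W/2$ and $0\preceq\mathbb E[M'-C]\preceq W$.
- **Property 3.** At each call, every $\lambda'_j$ ranges over an interval of length at most $4\Delta$, and $\sum_j\operatorname{Var}(\lambda'_j)\,v_jv_j^T\preceq4\Delta W$.

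For a failure probability $\rho\in(0,1)$, let $L_j=\ln\frac{4\ell}{j\rho}$. We read $jL_j$ as $0$ when $j=0$.

**Lemma 1.** *Suppose the three properties hold up to a stopping time, and let $E$ be the sum of $M'-C$ over the calls made so far. With probability at least $1-\rho$, every orthogonal projector $P$ of rank $j\le\ell$ satisfies*
$$|\operatorname{tr}(PE)|\le150\,\Delta\, jL_j .$$

The proof is in Appendix A. At the end of the stream, $E=B^TB-A^TA$.

**Padded Directions.** At width two, $\alpha$-FD subtracts $\delta$ from the last two values. We *add* $\delta$ to both, and then merge them fairly.

> **Algorithm 1: ReduceRank-PD**
>
> Let $\mu=\lambda_{\ell-1}$, $\delta=\lambda_\ell$ and $y=\mu+3\delta$.
>
> With probability $(\mu+\delta)/y$, return $(\lambda_1,\dots,\lambda_{\ell-2},\,y,\,0)$.
>
> With probability $2\delta/y$, return $(\lambda_1,\dots,\lambda_{\ell-2},\,0,\,y)$.

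The algorithm has no parameter other than $\ell$. It uses the same space and time as iSVD, plus one coin per call.

**Lemma 2.** *As long as each call has $\mu\le\Delta$, Padded Directions satisfies the three properties with*
$$W=\delta\Pi,\qquad f(\lambda)=\frac{s\lambda}{s+\lambda},\qquad s=12\Delta .$$

*Proof.* We have $f(M)=sI-s^2(M+sI)^{-1}$. Inversion reverses the PSD order, which gives Property 1.

A value $x\in\{\mu,\delta\}$ becomes $y$ with probability $(x+\delta)/y$, and otherwise becomes $0$. Hence $\mathbb E[M'-C]=\delta\Pi$. The expected change of $f$ at this value is
$$
\frac{s(x+\delta)}{s+y}-\frac{sx}{s+x}
=\frac{s}{s+y}\left(\delta-\frac{x(y-x)}{s+x}\right).
$$
For both choices of $x$ we have $x(y-x)\le3\delta\mu\le s\delta/4$. Also $y\le4\Delta$. The change is therefore at least $\frac34\cdot\frac34\,\delta\ge\delta/2$, which gives Property 2.

Both new values lie in $[0,4\Delta]$ and have variance $2\delta(\mu+\delta)\le4\Delta\delta$. This gives Property 3. ∎

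Next we show that $\mu$ stays small. Suppose the stream always satisfies $\|A-A_k\|_F^2\le T$, for a fixed $T>0$. Set
$$\Delta=\frac{6T}{\ell-1},$$
and stop just before the first call with $\mu>\Delta$, if there is one.

**Lemma 3.** *Let $k\le \ell$ and $kL_k\le\ell/2000$. On the event of Lemma 1, no call has $\mu>\Delta$.*

*Proof.* Suppose there is a first such call. Let $C$ be its input and $A'$ the rows read so far, so that $C=A'^TA'+E$. Define
$$h(M)=\sum_j\max\{\lambda_j(M)-4\Delta,\,0\},\qquad R=\|A'\|_F^2-h(C).$$

An insertion lowers no eigenvalue, so it raises $h$ by at most $\|a\|^2$. If it triggers one of the earlier calls, it raises the $\ell$th eigenvalue from $0$ to $\delta\le\Delta$. It then raises $h$ by at most $\|a\|^2-\delta$. The earlier calls leave $h$ unchanged. Summing gives $\sum\delta\le R$, where the sum is over the earlier calls.

Each call adds $2\delta$ to the trace, and $C$ has $\ell-1$ eigenvalues above $\Delta$. Therefore
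$$(\ell-1)\Delta<\operatorname{tr}C-h(C)=R+2\sum\delta\le3R .$$

Let $U$ project onto the top $k$ right singular vectors of $A'$. The tail of a prefix is at most the tail of the whole stream, so
$$h(C)\ge\operatorname{tr}(UC)-4k\Delta\ge\|A'\|_F^2-T-154\,\Delta kL_k .$$
Hence $3R\le3T+462\,\Delta kL_k\le(\ell-1)\Delta$, a contradiction. ∎

Together the lemmas give the main result.

**Theorem 1.** *Let $0\le k\le\ell$ satisfy $kL_k\le\ell/2000$. Consider any stream, possibly adaptive, that always has $\|A-A_k\|_F^2\le T$. With probability at least $1-\rho$, Padded Directions returns $B$ with*
$$\|A^TA-B^TB\|_2\le\frac{900\ln(4\ell/\rho)}{\ell-1}\,T$$
*and*
$$\|A-\pi_{B_k}(A)\|_F^2\le\|A-A_k\|_F^2+\frac{1800\,kL_k}{\ell-1}\,T .$$

*Proof.* If there is no call, the sketch is exact. This includes the case $T=0$. Otherwise $B$ has rank $\ell-1\ge k$. By Lemmas 2 and 3, with probability at least $1-\rho$ the conclusion of Lemma 1 holds for the whole stream. Taking $j=1$ gives the first bound.

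Let $U$ and $P$ project onto the top $k$ right singular vectors of $A$ and $B$. Since $\operatorname{tr}(PM)\ge\operatorname{tr}(UM)$, the excess projection error is
$$\operatorname{tr}\big((U-P)A^TA\big)\le\operatorname{tr}(PE)-\operatorname{tr}(UE)\le300\,\Delta kL_k.\qquad∎$$

For a fixed matrix take $T=\|A-A_k\|_F^2$, and let $\rho=1/100$ and $\varepsilon\le 1/2$. Then $\ell=O(k+\frac1\varepsilon\log\frac1\varepsilon)$ rows give $\|A^TA-B^TB\|_2\le\varepsilon\|A-A_k\|_F^2$. Likewise, $\ell=O(\frac k\varepsilon\log\frac1\varepsilon)$ rows give $\textsf{proj-err}\le1+\varepsilon$.

**Large directions stay protected.** The singular vectors keep rotating, so small width alone does not show that a large direction is left alone. The potential does show this. Take $k=0$, in which case the proof of Lemma 3 holds with certainty. Let $x$ be a unit eigenvector of the current sketch with eigenvalue $\lambda\ge\Delta$. By Properties 1 and 2, the future calls satisfy
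$$\mathbb E\sum x^TWx\le2\big(s-f(\lambda)\big)\le288\,\Delta^2/\lambda .$$
By Properties 2 and 3, their total contribution to $x^TEx$ has expected absolute value $O(\Delta\sqrt{\Delta/\lambda})$. FD, in contrast, shrinks a stored direction at the same rate however large it is.

## 4 Adversarial Data

The constructions below choose the input of each call directly. The next lemma shows that this is allowed.

**Lemma 4.** *Let $M$ be the current sketch, and let $C\succeq M$ have rank $\ell$. There are rows of total squared norm $\operatorname{tr}(C-M)$ that cause exactly one call, at the last row, with input $C$.*

*Proof.* Choose $x\ne0$ in the range of $C$ with $Mx=0$. Let $G=C-M$ and $a=Gx/\sqrt{x^TGx}$. Then $G-aa^T\succeq0$ by Cauchy–Schwarz. Also $(C-aa^T)x=0$, so $C-aa^T$ has rank less than $\ell$. Feed any rank-one decomposition of $G-aa^T$, and then feed $a$. ∎

When $M$ and $C$ are diagonal, these can all be coordinate rows.

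### 4.1 Deterministic Rules

**Data adversarial to SSD.** Let $m=\ell-1$ and $0<\eta<1/(2m+1)$, and let $e_1,\dots,e_m,u$ be orthonormal. First feed $\sqrt{1+2j\eta}\;e_j$ for $j=1,\dots,m$. Then feed $\sqrt{1+(2j+1)\eta}\;u$ for $j=1,\dots,m$.

At the $j$th call, the smallest value belongs to $e_j$ and the second smallest to $u$. So SSD moves all the mass of $u$ onto $e_j$, whose value then exceeds $2$. At the end $Bu=0$, while $\|Au\|^2>\|A\|_F^2/2$. For $\ell\ge5$ this contradicts the bound $\textsf{cov-err}\le2/(\ell-1)$ stated in [6].

The difficulty is that the rule cannot tell which direction is new. This affects every deterministic rule.

**Hiding a direction.** Let $2\le q\le\ell$, work in $\mathbb R^\ell$, and fix a small $\eta>0$. Begin with $\ell-1$ distinct standard basis vectors. A *round* starts with a diagonal $M$ and a target coordinate $u$ with $Mu=0$. Sort the other diagonal entries as $x_1\ge\dots\ge x_{\ell-1}$, and let $\tau=\max\{1,x_{\ell-q+1}\}$. Form $C$ as follows.

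- Add $\eta$ to each of $x_1,\dots,x_{\ell-q}$. These entries are at least $1$ by induction, so they become at least $\tau+\eta$.
- Fix $q$ distinct numbers in $(\tau,\tau+\eta)$. Assign them in any order to $u$ and the remaining $q-1$ coordinates.

Then $C\succeq M$, and the sketch stays diagonal after a call of width $q$. The round adds at least $\tau$ to $\|Au\|^2$ and at most $q\tau+\ell\eta$ to $\|A\|_F^2$. The vector $\lambda$ does not depend on the assignment.

**Theorem 2.** *For $2\le q\le \ell$, every deterministic rule of width $q$ has $\sup_A\textsf{cov-err}\ge1/q$. The rule $\alpha$-FD with $\alpha\ell=q$ attains this value.*

*Proof.* In each round, assign $u$ a value that the rule will set to zero. Let $\Sigma$ be the sum of $\tau$ over the rounds. Then $Bu=0$, and
$$\textsf{cov-err}\ge\frac{\Sigma}{\ell+(q+\ell\eta)\Sigma}.$$
Let the number of rounds grow and let $\eta\to0$. The matching upper bound is the case $k=0$ of the bound from [6] quoted in Section 2. ∎

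### 4.2 Randomized Rules

**Theorem 3.** *Fix $q\ge2$. For every randomized rule of width $q$ there is an adaptive coordinate stream that always has $\|A\|_F^2\le2\ell$, and on which*
$$\|A^TA-B^TB\|_2\ge\left\lfloor\tfrac12\log_q\ell\right\rfloor$$
*with probability $1-o(1)$ as $\ell\to\infty$.*

*Proof.* Play at most $N=\lfloor\ell/(2q)\rfloor$ rounds. In each, assign the target a value that is set to zero with probability at least $1/q$. If the target survives, choose a zero coordinate as the new target.

At least $\ell-1-Nq\ge q-1$ of the initial coordinates are never among the last $q$. Their values stay at most $1+N\eta$, so $\tau\le1+N\eta$ throughout. For small $\eta$ this gives $\|A\|_F^2\le2\ell$.

Divide the rounds into blocks of length $r=\lfloor\frac12\log_q\ell\rfloor$. Given the past, the target is set to zero in every round of a block with probability at least $q^{-r}\ge\ell^{-1/2}$. End the stream after the first such block. Then $Bu=0$ and $\|Au\|^2\ge r$. The probability that no such block occurs is at most $\exp(-\lfloor N/r\rfloor/\sqrt\ell)=o(1)$. ∎

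Thus for constant $\rho$, the covariance bound of Theorem 1 is optimal at constant width, up to a constant factor.

### 4.3 Rules Without Padding

Call a rule *unpadded* if it always returns $\sum_j\lambda'_j\le\sum_j\lambda_j$. The rules iSVD, $\alpha$-FD, SSD and FairMerge are all unpadded.

Suppose the two smallest values both equal $1$, in directions $(x\pm e)/\sqrt2$ for orthonormal $x$ and $e$. Merging them changes the sketch by $\pm(xe^T+ex^T)$. This creates error but does not raise $x^TMx$, so nearly the same $x$ can be used again with a new $e$. The next lemma, proved in Appendix B, repeats this cheaply.

**Lemma 5.** *Let $m\ge3$, let $J=\lceil\log_2m\rceil$, and let $u,e_1,\dots,e_m$ be orthonormal. There are PSD matrices $N_j$ and unit vectors $x_j$, for $1\le j\le m+1$, supported on $\operatorname{span}(u,e_1,\dots,e_{j-1})$, such that*
$$N_jx_j=0,\qquad\langle x_j,u\rangle\ge1/\sqrt2,\qquad\operatorname{tr}N_j\le30mJ .$$
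*Moreover, $N_{j+1}\succeq N_j+F_j$ for $j\le m$, where $F_j=x_je_j^T+e_jx_j^T$.*

**Theorem 4.** *Let $\ell\ge16$. For every unpadded rule of width two there is an adaptive stream on which, with certainty, $\|A\|_F^2\le33\ell$ and*
$$\|A^TA-B^TB\|_2\ge\tfrac14\sqrt{\lfloor\ell/\log_2\ell\rfloor}.$$
*Hence $\textsf{cov-err}=\Omega(1/\sqrt{\ell\log\ell})$. This holds even if the rule may inspect the singular vectors and the whole history.*

*Proof.* Apply Lemma 5 in $\mathbb R^\ell$ with $m=\lfloor\ell/\log_2\ell\rfloor$. Set $\eta=1/(100m)$, $r_j=1+2j\eta$ and $v_j^\pm=(x_j\pm e_j)/\sqrt2$. For $j\le m$, the input to call $j$ will be
$$C_j=r_j(N_j+I)-\eta\,v_j^+(v_j^+)^T-2\eta\,v_j^-(v_j^-)^T .$$
Both $v_j^\pm$ lie in the kernel of $N_j$. So $C_j$ has rank $\ell$, and its two smallest eigenvalues are simple, with eigenvectors $v_j^\pm$. The rule sets one of them to zero and the other to at most $2r_j$.

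We may assume that $v_j^-$ is set to zero. If not, replace $e_j$ by $-e_j$ from this point on in the construction. This exchanges the names $v_j^\pm$ and affects no $N_i$ or $x_i$ with $i\le j$.

Since $F_j=v_j^+(v_j^+)^T-v_j^-(v_j^-)^T$, the output $M_j$ of the call satisfies $M_j\preceq r_j(N_j+I+F_j)$. For $j<m$ it follows that
$$M_j\preceq r_j(N_{j+1}+I)\preceq C_{j+1},$$
so Lemma 4 lets the stream continue. Each call removes trace at most $2r_m$. Since $mJ\le\ell$ and $m\le\ell/4$,
$$\|A\|_F^2\le r_m(\ell+30mJ+2m)\le33\ell .$$

We also have $M_j-C_j\preceq r_jF_j+2\eta I$. Let $g=m^{-1/2}\sum_je_j$ and $w=g-2u$, so that $\|w\|^2=5$. Since $\langle x_j,u\rangle\ge1/\sqrt2$, we have $\langle x_j,g\rangle\le1/\sqrt2$. Hence
$$w^TF_jw=\frac2{\sqrt m}\big(\langle x_j,g\rangle-2\langle x_j,u\rangle\big)\le-\sqrt{2/m}.$$
Summing over the calls gives $w^T(B^TB-A^TA)w\le-\sqrt{2m}+1/10$. Dividing by $5$ proves the bound. ∎

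FairMerge shows that Theorem 4 is tight up to a factor $O(\sqrt{\log\ell})$, and that it has no counterpart for counters.

**Lemma 6.** *Suppose the stream always has $\|A\|_F^2\le T$. With probability $99/100$, FairMerge has $\|A^TA-B^TB\|_2=O(T/\sqrt\ell)$. On coordinate streams the bound improves to $O(T(\log\ell)/\ell)$.*

*Proof.* The rule preserves the trace, so every call has $\mu\le\Delta:=T/(\ell-1)$. Take
$$f(\lambda)=\frac{\min\{\lambda,2\Delta\}^2}{4\Delta},\qquad W=\frac{\mu\delta}{2\Delta}\,\Pi .$$
Each of the last two values keeps its mean, stays at most $2\Delta$, and has variance $\mu\delta$. So Properties 2 and 3 hold. On a coordinate stream all matrices are diagonal, so Property 1 holds too, and Lemma 1 gives the second bound.

On a general stream, insertions still cannot lower $\operatorname{tr}f(M)$, which is at most $\ell\Delta$. Each call raises it by $2\mu\delta/(4\Delta)$ in expectation. The error $E$ is a martingale, so
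$$\mathbb E\|E\|_F^2=\mathbb E\sum2\mu\delta\le4\ell\Delta^2 .$$
Markov's inequality gives the first bound. ∎

## A General Error Bound

Here we prove Lemma 1. We use a consequence of Lieb's concavity theorem [14]: for a fixed symmetric $H$ and a bounded random symmetric $D$,
$$\mathbb E\operatorname{tr}\exp(H+D)\le\operatorname{tr}\exp\big(H+\log\mathbb E\,e^{D}\big).\tag{1}$$

Let $S=\sum W$. Let $X$ and $Y$ be the sums of $M'-C$ and of $f(M')-f(C)$ over the calls, with each term centered at its conditional mean. Properties 1 and 2 give
$$X\preceq E\preceq X+S,\qquad S/2+Y\preceq f(M)\preceq12\Delta I .\tag{2}$$
Here $M$ is the matrix held at the stopping time. It has rank at most $\ell$, so taking traces and expectations gives $\mathbb E\operatorname{tr}S\le24\ell\Delta$.

Let $V$ be any of the martingales $X$, $-X$ and $-Y$. By Property 3, and because $f$ is $1$-Lipschitz, each increment $D$ of $V$ has $\|D\|_2\le4\Delta$ and $\mathbb E D^2\preceq4\Delta W$. Set $\theta=1/(16\Delta)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
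$$\log\mathbb E\,e^{\theta D}\preceq\theta^2\,\mathbb ED^2\preceq\theta W/4 .$$
Applying (1) one call at a time shows that $Z=\theta(V-S/4)$ satisfies $\mathbb E\operatorname{tr}e^Z\le d$. For the nonnegative convex function $\phi(t)=e^t-1-t$, it follows that
$$\mathbb E\operatorname{tr}\phi(Z)\le-\mathbb E\operatorname{tr}Z=\frac\theta4\,\mathbb E\operatorname{tr}S\le\frac{3\ell}8 .$$
By Markov's inequality, with probability at least $1-\rho$ we have $\operatorname{tr}\phi(Z)\le9\ell/(8\rho)$ for all three choices of $V$. Assume this event.

Fix $1\le j\le\ell$, and let $\omega=\ell/(j\rho)\ge1$. By Jensen's inequality, the mean $\bar z$ of the top $j$ eigenvalues of $Z$ has $\phi(\bar z)\le9\omega/8$. On the other hand,
$$\phi(L_j)=4\omega-1-\ln(4\omega)>9\omega/8,$$
and $\phi$ increases on $[0,\infty)$. So $\bar z\le L_j$. Every projector $P$ of rank $j$ therefore satisfies
$$\operatorname{tr}\big(P(V-S/4)\big)\le16\,\Delta jL_j .\tag{3}$$

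Taking $V=-Y$ in (3) and using (2) gives
$$\operatorname{tr}(PS)/4\le12\,\Delta j+16\,\Delta jL_j\le25\,\Delta jL_j,$$
where the last step uses $L_j\ge\ln4$. Taking $V=\pm X$ then gives $|\operatorname{tr}(PX)|\le41\,\Delta jL_j$. By (2), $|\operatorname{tr}(PE)|\le141\,\Delta jL_j$. ∎

## B Construction for Unpadded Rules

Here we prove Lemma 5. At the start of step $j$ we hold a vector $b$ and a matrix $H\succeq JI$, both on $\operatorname{span}(e_1,\dots,e_{j-1})$. They satisfy $\|b\|^2\le j-1$ and $\sigma:=b^TH^{-1}b\le J$. Initially both are empty and $\sigma=0$. Define
$$N_j=\sigma uu^T+ub^T+bu^T+H,$$
$$z=H^{-1}b,\qquad\beta=(1+\|z\|^2)^{-1/2},\qquad x_j=\beta(u-z).$$
The Schur complement of $H$ in $N_j$ is zero, so $N_j\succeq0$ and $N_jx_j=0$. Also $\|z\|^2\le\sigma/J\le1$, so $\langle x_j,u\rangle=\beta\ge1/\sqrt2$.

We obtain $N_{j+1}$ from $N_j+F_j$ by adding PSD matrices in three stages.

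**Stage 1.** Add $J(e_j+\beta z/J)(e_j+\beta z/J)^T$. This cancels the terms of $F_j$ that couple $z$ and $e_j$. The new data are
$$b\leftarrow b+\beta e_j,\qquad H\leftarrow H+\frac{\beta^2}{J}zz^T+Je_je_j^T .$$
By the Sherman–Morrison formula, the new value of $b^TH^{-1}b$ is at least
$$\sigma-\beta^2\|z\|^4/J+\beta^2/J\ge\sigma .$$

**Stage 2.** Repeat the following while $b^TH^{-1}b>J$. The eigenvalues of $H$ that are at least $2^J\ge m$ contribute at most $\|b\|^2/m\le1$ to $b^TH^{-1}b$. So for some $\Lambda\in\{1,2,4,\dots,2^{J-1}\}$, the eigenvalues in $[\Lambda,2\Lambda)$ contribute at least $(J-1)/J\ge1/2$. Their spectral projector $Q$ therefore has $\|Qb\|^2\ge\Lambda/2$.

Let $p=Qb/\|Qb\|$, and add $t\,pp^T$ to $H$. Take $t=\Lambda$, unless a smaller $t$ already brings $b^TH^{-1}b$ down to $J$, in which case take that value.

**Stage 3.** Now $b^TH^{-1}b$ lies between the old $\sigma$ and $J$. Raise the coefficient of $uu^T$ to this value. This restores the invariant.

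It remains to show that Stage 2 ends, and to bound the trace. Consider the potential
$$\Psi=\sum_{i=0}^{J-1}2^i\,b^T(H+2^iI)^{-1}b\ \ge 0 .$$
It starts at zero, and each Stage 1 raises it by at most $J$.

An addition in Stage 2 raises no term of $\Psi$. Let $R=(H+\Lambda I)^{-1}$ just before the addition. Then $p^TRb\ge\|Qb\|/(3\Lambda)$ and $t\,p^TRp\le1/2$. So the term with $2^i=\Lambda$ falls by
$$\frac{\Lambda\,t\,(p^TRb)^2}{1+t\,p^TRp}\ \ge\ \frac23\,\Lambda t\cdot\frac{\Lambda/2}{9\Lambda^2}=\frac t{27}.$$
Hence the values $t$ over all steps sum to at most $27mJ$. Every addition but the last in a stage has $t\ge1$, so Stage 2 ends.

Each Stage 1 adds at most $J+1$ to $\operatorname{tr}H$, and the coefficient of $uu^T$ is at most $J$. Therefore
$$\operatorname{tr}N_j\le J+m(J+1)+27mJ\le30mJ.\qquad∎$$
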